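# Nonconvergence of Hager–Zhang type Riemannian Conjugate Gradient Method for Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Sato, and Iiduka proved that the Hager–Zhang (HZ)-type Riemannian conjugate gradient method, with the exponential map as retraction and its differential as vector transport, converges for strongly convex functions. This paper shows that their theorem becomes false if the Hessian is only assumed to be positive definite at every point, with all other hypotheses retained. The counterexample is a $C^1$-small perturbation of the flat plane. We also construct convex functions with bounded Hessian for which the method fails on the $2\times2$ positive definite matrices, and on a surface of revolution where the level sets are compact. All three examples use exact line searches that satisfy the strong Wolfe conditions with any prescribed constants. Conversely, we prove convergence for every smooth convex function under the Wolfe conditions, provided that the iterates and the step lengths are bounded. The examples show that neither boundedness condition can be removed.

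## 1 Introduction

A Riemannian conjugate gradient (RCG) method combines the current gradient with the previous search direction, so it has to move vectors between tangent spaces. Methods of Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS), and Hager–Zhang (HZ) type also move the previous gradient, in order to form a gradient difference $y_k$.

When steps are taken along geodesics, two transports are natural: parallel translation and the differential of the exponential map. They act identically on the search direction, and their actions on the gradient differ by a curvature term. We show that this term can decide whether the method converges on a convex problem.

### 1.1 Previous results

Hager and Zhang [6] proved that their Euclidean conjugate gradient (ECG) method converges under the Wolfe conditions for strongly convex functions with Lipschitz gradient. Sakai and Iiduka [12] extended its sufficient descent property to manifolds. Sakai, Sato, and Iiduka [14, Theorem 3.3] extended the convergence theorem, using the exponential map and its differential.

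Other Riemannian convergence results for methods involving $y_k$ avoid strong convexity by changing the formula. They use hybrid parameters [12, 16] or a regularized gradient difference [8, 13].

The closest counterexamples that we know are Euclidean and nonconvex. Powell [11] showed that the PRP method can fail with exact line searches. Dai et al. [3] showed that bounded level sets cannot be dispensed with for PRP-type methods with nonnegative parameters. Diao [4] recently obtained failure of the HS method for arbitrary strong Wolfe constants. In flat space, the gradients of the HZ method with strong Wolfe steps cannot stay away from zero if the function is convex, is bounded below, and has bounded Hessian (see Section 3.3).

### 1.2 Goals

Our first goal is to decide whether strong convexity is needed in [14, Theorem 3.3] or is only a convenience, as it is in flat space. Our second goal is to find out what can replace it.

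### 1.3 Contributions

The main contribution consists of three counterexamples. In each, the function is convex and bounded below, its Hessian is bounded, and the gradient norms at the iterates are at least $1/2$.

- Theorem 4.1 satisfies every hypothesis of [14, Theorem 3.3] except that the positive lower bound on the Hessian is not uniform. Its step lengths are bounded.
- Theorem 4.2 is set on a standard Hadamard manifold, the $2\times2$ positive definite matrices with the affine-invariant metric.
- Theorem 4.3 has compact level sets and a unique minimizer.

The first two functions have no minimizer. They also defeat the modified HZ method of [14] and the nonnegative PRP and HS methods. The global Lipschitz condition of [14] is asserted only for the first example.

The second contribution is Theorem 3.1, a convergence theorem for convex functions that contains [14, Theorem 3.3]. Table 1 summarizes the results.

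**Table 1.** The HZ-type method for smooth convex functions that are bounded below and have bounded Hessian, under the strong Wolfe conditions.

| Additional hypothesis | Is $\liminf\Vert g_k\Vert=0$ guaranteed? |
|---|---|
| Assumption 3.2 and strong convexity | Yes [14] |
| Bounded iterates and bounded steps | Yes (Theorem 3.1) |
| Hadamard manifold and compact level sets | Yes (Theorem 3.1) |
| Flat space, or parallel translation in $y_k$ | Yes (Theorem 3.2) |
| Assumption 3.2, positive definite Hessian, and bounded steps | **No** (Theorem 4.1) |
| Hadamard manifold and positive definite Hessian | **No** (Theorem 4.2) |
| Compact level sets and a unique minimizer | **No** (Theorem 4.3) |

### 1.4 Difficulty in constructing the examples

Convexity and the strong Wolfe conditions force the gradient to become almost parallel along each step. Failure must therefore come from the curvature term in $y_k$. There is room for this because the Hessian involves first derivatives of the metric, whereas curvature involves second derivatives.

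Two obstacles remain. First, convexity makes the curvature term vanish along any geodesic on which the function is constant (Lemma 2.1). Hence no limit cycle like Powell's exists. Second, the Lipschitz condition of [14] restricts the Jacobi fields along *all* geodesics, including those that the method never follows. We meet this restriction by placing the curvature in thin rectangles, arranged so that a geodesic running along one rectangle misses all the others.

Section 2 fixes the notation and recalls the method. Section 3 proves the convergence results, Section 4 constructs the examples, and Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Notation, definitions, and lemma

Let $M$ be a connected, complete, finite-dimensional Riemannian manifold. We refer to [15] for standard facts. A smooth function $f$ is *convex* if $\operatorname{Hess}f\succeq0$, and *strongly convex* if $\operatorname{Hess}f\succeq\mu_0I$ for some $\mu_0>0$. The letters $c,C$ denote positive constants independent of the iteration index, and $a\asymp b$ means $cb\le a\le Cb$.

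For $X\in T_xM$, let $\mathcal T_X=(d\exp_x)_X$, and let $\mathcal P_X$ be parallel translation along $t\mapsto\exp_x(tX)$, $0\le t\le1$. If $\gamma$ is a geodesic and $X=s\dot\gamma(0)$, then $\mathcal T_X\xi=J(s)/s$, where $J$ is the Jacobi field with $J(0)=0$ and $J'(0)=\xi$. In particular, $\mathcal T_XX=\mathcal P_XX$. On a surface with Gauss curvature $K$, for unit-speed $\gamma$ and $\xi\perp X$,

$$\mathcal T_X\xi=\frac{J(s)}s\,\mathcal P_X\xi,\qquad J''+KJ=0,\quad J(0)=0,\quad J'(0)=1.\tag{1}$$

**Lemma 2.1.** *Let $f$ be smooth and convex. If $f$ is constant on $\gamma(t)=\exp_x(tX)$, $0\le t\le1$, then $\operatorname{grad}f(\gamma(1))=\mathcal T_X\operatorname{grad}f(x)$.*

*Proof.* Put $Z=\operatorname{grad}f\circ\gamma$. Let $\gamma_\delta$ be a variation of $\gamma$ through geodesics, with Jacobi field $J$. The quantity $\partial_t^2f(\gamma_\delta(t))$ is nonnegative and vanishes at $\delta=0$. Hence its $\delta$-derivative vanishes there:

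$$0=\langle Z,J\rangle''=\langle Z''-R(Z,\dot\gamma)\dot\gamma,J\rangle+2\langle Z',J'\rangle .$$

At any given $t$, the values $J(t)$ and $J'(t)$ are arbitrary. Thus $Z'=0$ and $R(Z,\dot\gamma)\dot\gamma=0$. Consequently $tZ(t)$ is a Jacobi field, which proves the claim. ∎

### 2.2 The HZ-type RCG method and Wolfe conditions

Write $g_k=\operatorname{grad}f(x_k)$, $X_k=\alpha_k\eta_k$ with $\alpha_k>0$, and $\eta_k^+=\mathcal T_{X_k}\eta_k$. The method of [14] is

$$\eta_0=-g_0,\qquad x_{k+1}=\exp_{x_k}(X_k),\qquad \eta_{k+1}=-g_{k+1}+\beta_{k+1}\eta_k^+,$$

where, for a fixed $\mu>1/4$, the parameter is

$$\beta^{\rm HZ}_{k+1}=\frac{\langle g_{k+1},y_k\rangle}{D_k}-\mu\frac{\|y_k\|^2\langle g_{k+1},\eta_k^+\rangle}{D_k^2},\tag{2}$$

$$y_k=g_{k+1}-\mathcal T_{X_k}g_k,\qquad D_k=\langle g_{k+1},\eta_k^+\rangle-\langle g_k,\eta_k\rangle .$$

A *truncated* version uses any $\beta_k\in[\beta_k^{\rm HZ},\max\{\beta_k^{\rm HZ},0\}]$. This includes the modified HZ method of [14]. We call $\|X_k\|$ the *step length*, and we consider only runs with $g_k\ne0$ for all $k$.

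For $0<c_1<c_2<1$, the *Wolfe conditions* are

$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,X_k\rangle,\tag{3}$$

$$\langle g_{k+1},\eta_k^+\rangle\ge c_2\langle g_k,\eta_k\rangle.\tag{4}$$

The *strong Wolfe conditions* replace (4) with $|\langle g_{k+1},\eta_k^+\rangle|\le c_2|\langle g_k,\eta_k\rangle|$.

If all line searches are exact, then $\langle g_{k+1},\eta_k^+\rangle=0$ and $D_k=\|g_k\|^2$. In that case (2) is independent of $\mu$ and equals both the HS and the PRP parameter.

## 3 HZ-type RCG Method for Convex Functions

### 3.1 Assumptions

**Assumption 3.1.** The function $f$ is smooth and bounded below, and $0\preceq\operatorname{Hess}f\preceq LI$ on $M$ for some $L>0$.

**Assumption 3.2.** There is $L>0$ such that, whenever $x=\exp_y(X)$,

$$\|\operatorname{grad}f(x)-\mathcal T_X\operatorname{grad}f(y)\|\le L\,d(x,y).$$

Theorem 3.3 of [14] gives $\|g_k\|\to0$ under the Wolfe conditions and the following three hypotheses:

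1. $f$ is smooth and bounded below, with a uniformly Lipschitz derivative along the search geodesics.
2. Assumption 3.2 holds.
3. $f$ is strongly convex.

The first hypothesis follows from Assumption 3.1.

### 3.2 Convergence results

The next lemma is the familiar restart mechanism of Powell [10] and Gilbert and Nocedal [5]. Its proof does not use the definition of $y_k$.

**Lemma 3.1.** *Consider the HZ-type method, possibly truncated, with Wolfe steps. Suppose that $f(x_k)$ is bounded below, $\operatorname{Hess}f\preceq LI$ along the steps, $\|g_{k+1}\|-\|g_k\|$ is bounded, and $\|y_k\|\to0$. Then $\liminf\|g_k\|=0$.*

*Proof.* Put $\theta_k=\langle g_{k+1},\eta_k^+\rangle/D_k$. As in [6, 12],

$$\beta_{k+1}^{\rm HZ}\langle g_{k+1},\eta_k^+\rangle=\theta_k\langle g_{k+1},y_k\rangle-\mu\theta_k^2\|y_k\|^2\le\frac{\|g_{k+1}\|^2}{4\mu}.$$

Since $\beta_{k+1}$ lies between $\beta_{k+1}^{\rm HZ}$ and $0$, induction and (4) give

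$$-\langle g_k,\eta_k\rangle\ge\Big(1-\frac1{4\mu}\Big)\|g_k\|^2,\qquad D_k\ge(1-c_2)|\langle g_k,\eta_k\rangle| .$$

In particular, $\theta_k$ is bounded. We also have $D_k\le L\alpha_k\|\eta_k\|^2$, so summing (3) yields $\sum\|g_k\|^4/\|\eta_k\|^2<\infty$.

Suppose that $\inf\|g_k\|>0$. Then $\|g_{k+1}\|\asymp\|g_k\|$, and

$$|\beta_{k+1}|\le C\,\frac{\|g_{k+1}\|\|y_k\|+\|y_k\|^2}{\|g_k\|^2}\to0.$$

The ratios $q_k=\|\eta_k\|/\|g_k\|$ satisfy $q_{k+1}\le1+C|\beta_{k+1}|q_k$, so they are bounded. Hence $\sum\|g_k\|^2<\infty$, a contradiction. ∎

**Theorem 3.1.** *Let $f$ be smooth and convex, and run the HZ-type method, possibly truncated, with Wolfe steps. If the iterates and the step lengths are bounded, then $\|g_k\|\to0$ and $f(x_k)\to\min f$.*

*Both boundedness conditions hold if $\mathcal L=\{f\le f(x_0)\}$ is compact and either $M$ is a Hadamard manifold or $\operatorname{Hess}f\succ0$ on $\mathcal L$.*

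*Proof.* All steps lie in a compact set, so $f(x_k)$ converges. By (3), $\langle g_k,X_k\rangle\to0$. Any limit point $(x,X)$ of $(x_k,X_k)$ therefore satisfies

$$f(\exp_xX)=f(x),\qquad\langle\operatorname{grad}f(x),X\rangle=0.$$

By convexity, $f$ is constant along the corresponding geodesic segment. Lemma 2.1 and compactness now give $\|y_k\|\to0$.

By Lemma 3.1, some limit point of $x_k$ is critical and hence a minimizer. Since $f(x_k)$ decreases, every limit point is a minimizer. This proves the first assertion.

On a Hadamard manifold, $\|X_k\|=d(x_k,x_{k+1})\le\operatorname{diam}\mathcal L$. In the other case, $\operatorname{Hess}f\succeq\mu_0I$ on $\mathcal L$ for some $\mu_0>0$. The steps stay in $\mathcal L$ by convexity, so Taylor's formula gives $\|X_k\|\le2\|g_k\|/\mu_0$, which is bounded. ∎

A strongly convex function has compact level sets. Thus Theorem 3.1 contains [14, Theorem 3.3] and shows that its Lipschitz hypotheses are unnecessary.

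### 3.3 Comparison with the HZ-type ECG method

In flat space, $\mathcal T=\mathcal P$. The following result covers that case, and it identifies the transport of the gradient as the cause of the failures in Section 4. The estimate in its proof is the one used by Powell [9] for the BFGS method.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and that $y_k$ in (2) is replaced with $g_{k+1}-\mathcal P_{X_k}g_k$. Then $\liminf\|g_k\|=0$ under the strong Wolfe conditions.*

*Proof.* Let $\gamma(t)=\exp_{x_k}(tX_k)$ and $H=\operatorname{Hess}f\circ\gamma$. Since $H^2\preceq LH$,

$$\|y_k\|^2\le\int_0^1\|H\dot\gamma\|^2dt\le L\alpha_kD_k\le\frac{L(1+c_2)}{c_1}\big(f(x_k)-f(x_{k+1})\big)\to0.$$

Moreover, $\big|\|g_{k+1}\|-\|g_k\|\big|\le\|y_k\|$. Lemma 3.1 applies. ∎

## 4 Counterexamples

Fix arbitrary $0<c_1<c_2<1$ and $\mu>1/4$. We say that a run of the HZ-type method *fails* if, for every $k$:

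- $\alpha_k$ is the unique minimizer of $\alpha\mapsto f(\exp_{x_k}(\alpha\eta_k))$;
- the strong Wolfe conditions hold;
- $\|g_k\|\ge1/2$.

Under Assumption 3.1, a failing run also has $f(x_k)-\inf f\ge\|g_k\|^2/(2L)\ge1/(8L)$.

As in [1, 4, 11], we choose the trajectory first and fit the problem to it.

### 4.1 Prescribed trajectories

Consider a broken geodesic with vertices $x_0,x_1,\dots$. Side $k$ joins $x_k$ to $x_{k+1}$. It has length $s_k$, initial unit tangent $w_k$, and final unit tangent $w_k^+$. Suppose that the angle $\vartheta_k$ between $w_{k-1}^+$ and $w_k$ lies in $(0,\pi)$. Put $\vartheta_0=\pi/2$ and

$$\nu_0=-w_0,\qquad \nu_k=\frac{\cos\vartheta_k\,w_{k-1}^+-w_k}{\sin\vartheta_k}\quad(k\ge1).\tag{5}$$

These are unit vectors with $\nu_{k+1}\perp w_k^+$ and $\langle\nu_k,w_k\rangle=-\sin\vartheta_k$.

**Lemma 4.1.** *Suppose that, for all $k\ge0$, $\operatorname{grad}f(x_k)=G_k\nu_k$ with $G_k>0$, and*

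$$\langle\nu_{k+1},\mathcal T_{s_kw_k}\nu_k\rangle=\rho_k,\qquad\text{where}\quad\rho_k:=\frac{G_{k+1}}{G_k}-\sin\vartheta_k\cot\vartheta_{k+1}.\tag{6}$$

*Then the HZ-type method with step lengths $s_k$ generates $\{x_k\}$, and $\langle g_{k+1},\eta_k^+\rangle=0$. Moreover, $\beta_k>0$ whenever $\vartheta_k<\pi/2$.*

*Proof.* We show by induction that $\eta_k=G_kw_k/\sin\vartheta_k$. This holds for $k=0$. If it holds for $k$, then $\eta_k^+\perp g_{k+1}$ and $D_k=G_k^2$. Hence

$$\beta_{k+1}=\frac{G_{k+1}^2-G_kG_{k+1}\rho_k}{G_k^2}=\frac{G_{k+1}}{G_k}\sin\vartheta_k\cot\vartheta_{k+1}.$$

By (5), $\eta_{k+1}=G_{k+1}(-\nu_{k+1}+\cot\vartheta_{k+1}w_k^+)=G_{k+1}w_{k+1}/\sin\vartheta_{k+1}$. ∎

For $k=0$, the left side of (6) is always zero. If $f$ is convex and $\operatorname{Hess}f(w_k^+,w_k^+)>0$, the steps in Lemma 4.1 are the unique exact ones. To obtain a failing run, it then remains to check (3) and $G_k\ge1/2$.

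The first two examples are built from a Euclidean polygon. Fix $\epsilon\in(0,1/10)$ with $1-4\epsilon>c_1$, and let $q\in\{1,2\}$. Put

$$\ell_0=1/\epsilon,\quad m_0=-1,\qquad \ell_k=q^k,\quad m_k=3^{-k}\quad(k\ge1).$$

Define $V_k=(t_k,z_k)\in\mathbb R^2$ by $V_1=(0,0)$ and $V_{k+1}=V_k+\ell_k(1,m_k)$ for $k\ge0$. Then $z_2=q/3$ and $0=z_1<z_2<\dots<2<z_0$. Until the end of Section 4.3, the symbols $\vartheta_k,\nu_k,s_k$ refer to this polygon. We have

$$\tan\vartheta_1=2,\qquad\tan\vartheta_k=\frac{2m_k}{1+3m_k^2}\quad(k\ge2).\tag{7}$$

In particular, $\vartheta_k<\pi/2$ and $\vartheta_k\asymp3^{-k}$ for $k\ge1$.

**Lemma 4.2.** *There is a smooth function $F(t,z)=u(t)+v(z)$ with the following properties.*

*(a) The functions $u,v$ are bounded below and have bounded first and second derivatives. Also $u'<0$ and $u'',v''>0$ everywhere, and $u'',|u'|\ge c6^{-k}$ on $[t_k-1,t_{k+1}]$.*

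*(b) $\nabla F(V_k)=G_k\nu_k$ with $1/\sqrt2\le G_k\le\sqrt2$, and $\rho_0=0$.*

*(c) The numbers $j_k=\rho_k/\langle\nu_k,\nu_{k+1}\rangle$, $k\ge1$, satisfy $j_1>1$, $j_k<0$ for $k\ge2$, and $j_k\to-2$.*

*(d) $F(V_k)-F(V_{k+1})\ge(1-4\epsilon)\,|\langle\nabla F(V_k),V_{k+1}-V_k\rangle|$.*

*Proof.* Choose $v$ with $v'$ bounded, $v''$ positive and bounded, and

$$v'(0)=-\tfrac12,\quad v'((1-\epsilon)z_2)=-\tfrac12+\epsilon,\quad v'(z_2)=1-\epsilon,\quad v'(z_0)=1.$$

Put $b_k=v'(z_k)$, $a_0=1$, and $a_k=m_{k-1}b_k$ for $k\ge1$. Then $a_1=1/2$, and $1-\epsilon\le b_k<1$ for $k\ge2$. It follows that $a_k\asymp3^{-k}$ and $a_k-a_{k+1}\ge a_k/3$.

Choose a smooth, positive, bounded, integrable function $u_0$ with $u_0\asymp6^{-k}$ on $[t_k-1,t_{k+1}]$. After scaling it down, we have $\int_{t_k}^{t_{k+1}}u_0\le\epsilon a_k$ for all $k$. In the last $\epsilon$-fraction of each $[t_k,t_{k+1}]$, add a rescaled copy of a fixed nonnegative bump, so that the integral over that interval becomes $a_k-a_{k+1}$. Take the resulting function as $u''$, and set $u'(t)=-\int_t^\infty u''$. Then

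$$u'(t_k)=-a_k,\qquad u'\le-(1-\epsilon)a_k\quad\text{on }[t_k,t_k+(1-\epsilon)\ell_k].$$

Since $\sum a_k\ell_k<\infty$, the function $u$ is bounded below, and (a) holds.

We have $\nabla F(V_0)=(-1,1)=\sqrt2\,\nu_0$. For $k\ge1$, the vector $\nabla F(V_k)=b_k(-m_{k-1},1)$ is orthogonal to side $k-1$ and has negative inner product with $(1,m_k)$. It is therefore $G_k\nu_k$, with $G_k=|b_k|(1+m_{k-1}^2)^{1/2}$. Since $G_1/G_0=1/2=\cot\vartheta_1$, (b) follows.

Direct calculation gives $\langle\nu_1,\nu_2\rangle=-1/\sqrt5$ and $j_1=(28-10b_2)/3>1$. For $k\ge2$, we have $\langle\nu_k,\nu_{k+1}\rangle=\cos\vartheta_k$. By (7), $\sin\vartheta_k\cot\vartheta_{k+1}$ is at least $3/(1+9m_k^2)\ge2.7$ and tends to $3$. The ratio $G_{k+1}/G_k$ is at most $2$ and tends to $1$. This proves (c).

Along side $k$, the $t$-derivative of $F$ is $u'+m_kv'$. It increases to $0$ from its initial value $-d_k$, where $d_0=2$, $d_1=2/3$, and $d_k=2m_kb_k$ for $k\ge2$. On the first $(1-\epsilon)$-fraction of the side, it is bounded above in these three cases by

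$$-2(1-\epsilon),\qquad-\tfrac23+\tfrac56\epsilon,\qquad-3(1-\epsilon)m_kb_k+m_k,$$

respectively. Each bound is at most $-(1-3\epsilon)d_k$. Integration gives (d). ∎

### 4.2 A perturbation of the flat plane

**Theorem 4.1.** *There are a smooth complete metric on $\mathbb R^2$ with bounded curvature and a function $f$ such that:*

*(i) Assumptions 3.1 and 3.2 hold, and $\operatorname{Hess}f\succ0$ everywhere;*

*(ii) the HZ-type method has a failing run with bounded step lengths and $\beta_k>0$ for all $k\ge1$.*

*The metric can be chosen arbitrarily close to the Euclidean one in the uniform $C^1$ norm.*

*Proof.* Take $q=1$, $f=F$, and $x_k=V_k$.

*Step 1: the metric.* For $k\ge1$, choose a smooth function $Y_k$ on $[0,1]$ with $Y_k(\tau)=\tau$ near $[0,1/4]$ and $Y_k=j_k$ near $[3/4,1]$. Take $Y_1$ positive on $(0,1]$. For $k\ge2$, take $Y_k$ positive on $(0,1/2)$, equal to $1/2-\tau$ near $1/2$, and negative on $(1/2,1]$. Use the same partition of unity for all $k\ge2$. By Lemma 4.2(c), the functions $\kappa_k=-Y_k''/Y_k$ are then smooth, supported in $(1/4,3/4)$, and uniformly bounded in $C^2$.

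Let $(\sigma,n)$ be Euclidean coordinates along and across side $k$, with origin $V_k$. For a small $\delta>0$, put

$$\delta_k=\delta7^{-k},\qquad Q_k=\{s_k/4\le\sigma\le3s_k/4,\ |n|\le\delta_k\}.$$

The rectangle $Q_k$ lies in the strip $t_k+1/5\le t\le t_{k+1}-1/5$. Fix a smooth cutoff $\chi$, supported in $(-1,1)$ and equal to $1$ near $0$. Define

$$\varphi=-\tfrac12s_k^{-2}\kappa_k(\sigma/s_k)\,n^2\chi(n/\delta_k)\quad\text{on }Q_k,$$

and $\varphi=0$ outside the rectangles. Give $\mathbb R^2$ the metric $e^{2\varphi}(dt^2+dz^2)$.

On $Q_k$ we have $|\varphi|+|\nabla\varphi|\le C\delta_k$ and $|K|=e^{-2\varphi}|\Delta\varphi|\le C$, with $C$ independent of small $\delta$. We may assume $1/2\le e^\varphi\le2$, so the metric is complete. As a bilinear form,

$$\operatorname{Hess}f=\nabla^2F-d\varphi\otimes dF-dF\otimes d\varphi+(\nabla\varphi\cdot\nabla F)I.$$

On $Q_k$, the first term is at least $c6^{-k}I$ and the others are $O(\delta_k)$. For small $\delta$, the Hessian is therefore positive definite and Assumption 3.1 holds.

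*Step 2: the run.* Both $\varphi$ and $\nabla\varphi$ vanish on the polygon. Its sides remain geodesics, and lengths, gradients, and parallel translation along it are unchanged. On side $k\ge1$ we have $K=s_k^{-2}\kappa_k(\sigma/s_k)$. The solution of (1) is thus $J(\sigma)=s_kY_k(\sigma/s_k)$, and $J(s_k)/s_k=j_k$. Since $\nu_{k+1}$ is normal to that side,

$$\langle\nu_{k+1},\mathcal T_{s_kw_k}\nu_k\rangle=j_k\langle\nu_{k+1},\nu_k\rangle=\rho_k.$$

Lemmas 4.1 and 4.2 give (ii). It remains to prove Assumption 3.2.

*Step 3: curvature along an arbitrary geodesic.* We claim that every complete geodesic $\gamma$ has a parameter $\tau_*$ such that

$$\int_{\mathbb R}(1+|\tau-\tau_*|)\,|K(\gamma(\tau))|\,d\tau\le C,\tag{8}$$

where $\tau$ is arc length and $C$ is independent of $\gamma$. Euclidean and Riemannian arc length are comparable, so we use the Euclidean one in this step.

The Euclidean curvature of $\gamma$ is at most $|\nabla\varphi|$, and $|x|\le k+1$ on $Q_k$. Hence $(|\gamma|^2)''\ge1$ for small $\delta$. Put $\tau=0$ at the minimum of $|\gamma|$. Then $|\gamma(\tau)|^2\ge\tau^2/2$, so $|\tau|\le4k$ whenever $\gamma(\tau)\in Q_k$. The total turning of $\gamma$ is therefore at most $C\sum k\delta_k\le C\delta$. In particular, an arc of $\gamma$ whose chord has length $l$ has length at most $2l$ and stays within $C\delta l$ of its chord.

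Let $I_k$ be the smallest interval containing all times at which $\gamma$ is in $Q_k$. By the preceding paragraph, $|I_k|\le2$ and $\gamma(I_k)$ meets no other rectangle. Thus $\gamma$ turns by at most $C\delta_k$ on $I_k$.

Suppose first that, for every $k$, the tangent line of $\gamma$ makes an angle of at least $m_k/100$ with side $k$ throughout $I_k$. Then $n$ is monotone on $I_k$ with speed at least $m_k/200$, so $|I_k|\le400\cdot3^k\delta_k$. Since $\sum k3^k\delta_k<\infty$, (8) holds with $\tau_*=0$.

Otherwise, for some $k$, this angle is less than $m_k/100$ at a point of $I_k$. The two tangent rays that prolong $\gamma(I_k)$ then have slopes within $m_k/50$ of $m_k$. We show that they miss every $Q_i$ with $i\ne k$.

From $V_1$ onward, the polygon is the graph of a concave function $p$. Let $l_k$ be the affine function whose graph contains side $k$. Let $t$ be the abscissa of a point of $Q_i$, and let $d\ge1/5$ be its distance from $[t_k,t_{k+1}]$. Comparing slopes gives

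$$l_k(t)-p(t)\ge\tfrac23m_kd,\qquad l_k(t)-p(t)\ge\tfrac15|m_i-m_k|\ge\tfrac2{15}\max\{m_i,m_k\}.$$

At this abscissa, the height of the relevant ray above $p(t)$ is at least

$$l_k(t)-p(t)-\frac{(d+1)m_k}{50}-2\delta_k\ \ge\ \tfrac45\big(l_k(t)-p(t)\big)-2\delta_k\ >\ 2\delta_i .$$

So the ray passes above $Q_i$. Geodesics are straight outside the rectangles, and hence $\gamma$ meets only $Q_k$. Now (8) holds with any $\tau_*\in I_k$.

*Step 4: the Lipschitz condition.* Return to Riemannian arc length. Consider a segment $\gamma|_{[a,b]}$ from $y$ to $x=\exp_yX$, of length $l=b-a=\|X\|$. Let $\tau_0$ be the point of $[a,b]$ nearest to $\tau_*$. Let $Z_1,Z_2$ solve $Z''+KZ=0$ with initial data $(1,0)$ and $(0,1)$ at $\tau_0$.

The integral form of this equation shows that $\zeta=|Z_i|/(1+|\tau-\tau_0|)$ satisfies

$$\zeta(\tau)\le1+\Big|\int_{\tau_0}^{\tau}(1+|\tau'-\tau_0|)\,|K|\,\zeta\,d\tau'\Big|.$$

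On $[a,b]$ we have $|\tau-\tau_0|\le|\tau-\tau_*|$. Thus (8) and Gronwall's inequality give $|Z_i|\le C(1+l)$ there. The solution of (1) along the segment consequently satisfies

$$|J(l)|=|Z_1(a)Z_2(b)-Z_2(a)Z_1(b)|\le C(1+l)^2.$$

For $l\le1$, bounded curvature gives $|J(l)/l-1|\le Cl^2$. Together, these estimates show that $\|\mathcal T_X-\mathcal P_X\|\le Cl$ for all $l$. The gradient and Hessian of $f$ are bounded, so

$$\|\operatorname{grad}f(x)-\mathcal T_X\operatorname{grad}f(y)\|\le Cl.$$

Finally, the chord estimate of Step 3 gives $l\le4|x-y|\le8d(x,y)$. ∎

Changing the Jacobi equation by a perturbation that fixes a geodesic is a classical device; see Klingenberg and Takens [7]. Since all $\beta_k$ are positive, the same run is generated by the modified HZ method and by the nonnegative PRP and HS methods with the transport $\mathcal T$. This also applies to the next example.

### 4.3 Positive definite matrices

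**Theorem 4.2.** *Let $M$ be the manifold of real symmetric positive definite $2\times2$ matrices, with metric $\langle U,V\rangle_A=\operatorname{tr}(A^{-1}UA^{-1}V)$. There is a function $f$ satisfying Assumption 3.1, with $\operatorname{Hess}f\succ0$ everywhere, for which the HZ-type method has a failing run with $\beta_k>0$ for all $k\ge1$.*

*Proof.* Up to a constant factor in the metric, $M$ is $\mathbb H^2\times\mathbb R$, where $\mathbb H^2$ has curvature $-1$. Multiplying the metric or $f$ by a positive constant does not change the exact iterates, the parameters $\beta_k$, or the Wolfe conditions. We may therefore work on $\mathbb H^2\times\mathbb R$.

Take $q=2$ and a large number $\Lambda$. Call a quantity depending on $k$ and $\Lambda$ *negligible* if its size is at most $C\exp(-c\Lambda2^k)$ for all $k$ and all large $\Lambda$, with $c,C$ independent of both. We write $\approx$ for equality up to a negligible quantity. Negligibility is preserved by tail sums in $k$ and by multiplication by $C^k\Lambda^C$.

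*Step 1: bending the polygon.* Put $\omega_k=\arctan m_k$. For $k\ge1$, put

$$\lambda_k=\frac{\sinh(\Lambda2^k)}{\Lambda2^k},\qquad E_k=\frac{\cos\omega_{k-1}\cos\omega_{k+1}\cot\vartheta_k}{\sin\vartheta_{k+1}}\asymp9^k.$$

Define $\phi_1=e^{-2\Lambda/3}$, and define $\phi_{k+1}$ by

$$(\lambda_k-1)E_k\phi_k\phi_{k+1}=(j_k-1)\langle\nu_k,\nu_{k+1}\rangle.\tag{9}$$

The modulus of the right side is bounded above and away from zero. Hence

$$\log|\phi_k|+\log|\phi_{k+1}|=-\Lambda2^k+O(k+\log\Lambda).$$

By induction, $\log|\phi_k|=-\Lambda2^k/3+O(k^2+k\log\Lambda)$. Thus $\phi_k$ is negligible.

Let $\gamma:[\Lambda t_0,\infty)\to\mathbb H^2$ be a unit-speed broken geodesic that turns through the signed angle $\phi_k$ at time $\Lambda t_k$, $k\ge1$. As $(t,z)$ runs along the polygon, $(\gamma(\Lambda t),\Lambda z)$ traces a broken geodesic in $M$. Denote its vertices by $x_k$, and its angles and vectors (5) by $\tilde\vartheta_k$ and $\tilde\nu_k$.

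Along side $k$, use the parallel frame $(e_k,n_k,\partial_z)$, where $e_k$ and $n_k$ are the unit tangent and oriented unit normal of $\gamma$. The tangent of this side is $\cos\omega_k\,e_k+\sin\omega_k\,\partial_z$. At $x_k$, the pair $(e_k,n_k)$ is the rotation of $(e_{k-1},n_{k-1})$ through $\phi_k$. It follows that $\tilde\vartheta_k\approx\vartheta_k$. Identifying the plane of the polygon with the span of $e$ and $\partial_z$ in either adjacent frame, we also have $\tilde\nu_k\approx\nu_k$.

For $k\ge1$, (5) gives the exact normal components

$$\langle\tilde\nu_k,n_k\rangle=-\cot\tilde\vartheta_k\cos\omega_{k-1}\sin\phi_k,\qquad\langle\tilde\nu_{k+1},n_k\rangle=-\frac{\cos\omega_{k+1}\sin\phi_{k+1}}{\sin\tilde\vartheta_{k+1}}.$$

Their product is $E_k\phi_k\phi_{k+1}$ times a factor that is $\approx1$. In our frame, the transport $\mathcal T$ along side $k$ is $\operatorname{diag}(1,\lambda_k,1)$. Therefore (9) yields

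$$\tilde\rho_k:=\langle\tilde\nu_{k+1},\mathcal T\tilde\nu_k\rangle\approx\langle\nu_k,\nu_{k+1}\rangle+(j_k-1)\langle\nu_k,\nu_{k+1}\rangle=\rho_k.$$

Also $\tilde\rho_0=0=\rho_0$.

*Step 2: making (6) exact.* By Step 1,

$$\tilde\rho_k+\sin\tilde\vartheta_k\cot\tilde\vartheta_{k+1}=(1+\varepsilon_k)\frac{G_{k+1}}{G_k}$$

with $\varepsilon_k$ negligible. Put $\tilde G_k=G_k\prod_{i\ge k}(1+\varepsilon_i)^{-1}$. Then $\tilde G_k\approx G_k$, and the right side above equals $\tilde G_{k+1}/\tilde G_k$. Hence (6) holds exactly for the gradients $\tilde G_k\tilde\nu_k$.

*Step 3: the function.* For a point $\xi$ at infinity of $\mathbb H^2$, let $h$ be the negative of a Busemann function of $\xi$. In the upper half-plane with $\xi=\infty$, this is the logarithm of the height, up to a constant. It satisfies $\|\operatorname{grad}h\|=1$ and $\operatorname{Hess}h=dh^2-\langle\cdot,\cdot\rangle\preceq0$. Consequently, the angle between $\operatorname{grad}h$ and the tangent of a geodesic is nondecreasing along that geodesic.

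If $\xi$ is the endpoint of the prolongation of side $N$ of $\gamma$, this angle vanishes on side $N$. On side $k\le N$ it is then at most $\sum_{i>k}|\phi_i|$. Take $\xi$ to be a limit point of these endpoints as $N\to\infty$. The same bound then holds on every side. Thus $h(\gamma(\tau))-\tau$ has negligible variation on side $k$ and converges as $\tau\to\infty$. Normalize $h$ so that the limit is zero. On side $k$ we now have $h(\gamma(\tau))\approx\tau$ and $\operatorname{grad}h\approx e_k$.

Define

$$f_0(p,z)=\Lambda u(h(p)/\Lambda)+\Lambda v(z/\Lambda).$$

The eigenvalues of its Hessian are $u''/\Lambda$, $|u'|$, and $v''/\Lambda$. They are positive and bounded. By Lemma 4.2(a), they are at least $c6^{-k}/\Lambda$ on the unit ball about $x_k$. Moreover, $f_0(x_k)\approx\Lambda F(V_k)$, and $\xi_k:=\tilde G_k\tilde\nu_k-\operatorname{grad}f_0(x_k)$ is negligible.

With the cutoff $\chi$ of Section 4.2, set

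$$f(x)=f_0(x)+\sum_{k\ge0}\chi(d(x,x_k))\,\langle\xi_k,\exp_{x_k}^{-1}x\rangle.$$

The supports of the summands are disjoint. Since $M$ is homogeneous, the $k$-th summand has $C^2$ norm $O(\|\xi_k\|)$. For large $\Lambda$, it follows that $\operatorname{Hess}f\succ0$ and Assumption 3.1 holds. Also $\operatorname{grad}f(x_k)=\tilde G_k\tilde\nu_k$ with $\tilde G_k\ge1/2$, and $\tilde\vartheta_k<\pi/2$ for $k\ge1$. Lemma 4.1 applies.

Finally, $f(x_k)\approx\Lambda F(V_k)$ and $\langle g_k,X_k\rangle\approx\Lambda\langle\nabla F(V_k),V_{k+1}-V_k\rangle$. The last quantity has modulus at least $c3^{-k}$. Since $1-4\epsilon>c_1$, Lemma 4.2(d) gives (3) for all $k$ when $\Lambda$ is large. ∎

Local bump corrections of convex functions on Hadamard manifolds were used for oracle lower bounds by Criscitiello and Boumal [2].

### 4.4 A surface of revolution with compact level sets

**Theorem 4.3.** *There are a smooth complete rotationally symmetric metric on $\mathbb R^2$, flat outside a compact set, and a function $f$ satisfying Assumption 3.1, with compact level sets $\{f\le a\}$ and a unique minimizer, for which the untruncated HZ-type method has a failing run.*

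*Proof.* We construct a metric $dr^2+\psi(r)^2d\theta^2$ with $\psi'\ge0$. The iterates will approach the closed geodesic $r=2$ from outside.

*Step 1: the data.* Put $\Psi(\tau)=1+A4^{-\tau}$. For $k\ge1$, define $\omega_k\in(0,\pi/2)$ by $\cos\omega_k=\Psi(k+1)/\Psi(k)$. As $A$ ranges over $(0,\infty)$, $\tan\omega_1$ ranges over $(0,\sqrt{15})$. Choose $A$ so that $G_0:=\tan\omega_1\in(1,1/c_1)$. We shall apply Lemma 4.1 with

$$G_k=1\ \ (k\ge1),\qquad\vartheta_1=\omega_1,\qquad\vartheta_k=\pi-\omega_k\ \ (k\ge2).$$

Thus $\rho_0=0$ and $\rho_k=1+\sin\omega_k\cot\omega_{k+1}$ for $k\ge1$. Since $\sin^2\omega_k\sim\frac32A4^{-k}$, we have $\rho_k\to3$ and

$$B_k:=\frac{\Psi(k+1)\sin^2\omega_k}{\rho_k|\Psi'(k+1)|}\to\frac2{\log4}.$$

In particular, $B_k\asymp1$. For $0\le\sigma<1$, put

$$W_k(\sigma)=\frac{\sin\omega_k}{\sqrt{1-\Psi(k+1)^2/\Psi(k+\sigma)^2}},\qquad W(\sigma)=\sqrt{\frac3{4^{1-\sigma}-1}}.$$

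Then $1\le W_k\le W$. For the upper bound, write $1-a^2/x^2=(x-a)\cdot(x+a)/x^2$ with $a=\Psi(k+1)$, and note that the second factor decreases in $x$. The function $W$ is increasing and integrable, and $W(0)=1$.

*Step 2: the metric.* Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)/W(\varepsilon)>c_1$. Choose a smooth positive $1$-periodic function $p$ with

$$p(0)=1,\qquad\int_0^1pW\le\frac\varepsilon4\inf_kB_k.$$

Let $b\ge0$ be a smooth bump of integral $1$, supported in $(0,\varepsilon)$. Define

$$\lambda(\tau)=\tau^{-2}\Big(p(\tau)+\sum_{k\ge1}\kappa_kb(\tau-k)\Big),$$

where the number $\kappa_k$ is determined by the linear equation

$$\int_0^1\lambda(k+\sigma)W_k(\sigma)\,d\sigma=\frac{B_k}{(k+1)^2}=B_k\lambda(k+1).\tag{10}$$

The term containing $p$ contributes at most an $\varepsilon$-fraction of the right side. Hence $0<\kappa_k\le B_k$, and the bump contributes at least a $(1-\varepsilon)$-fraction.

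For $\tau\ge1$, put

$$r(\tau)=2+\int_\tau^\infty\lambda,\qquad\psi(r(\tau))=\Psi(\tau),\qquad r_k=r(k).$$

This defines $\psi$ on $(2,r_1]$, with $\psi'=|\Psi'|/\lambda>0$. The function $\tau^2\lambda$ is bounded away from zero, and it and each of its derivatives are bounded. Since $d/dr=-\lambda^{-1}d/d\tau$, we get $\psi^{(i)}=O(\tau^{2i}4^{-\tau})$ for every $i\ge1$. Thus $\psi$ joins the constant $1$ smoothly at $r=2$.

Extend $\psi$ to a smooth nondecreasing function on $[0,\infty)$ with $\psi(r)=r$ near $0$, $\psi'>0$ for $r>2$, and $\psi'=1$ for $r\ge R$, where $R>r_1$. The region $r>R$ is isometric to the complement of a Euclidean disc $D$.

Let $\Phi$ be smooth and convex, with $\Phi(r)=r^2/2$ near $0$ and $\Phi'=1$ for $r\ge2$. Then

$$\operatorname{Hess}\Phi(r)=\Phi''dr^2+\Phi'\psi\psi'\,d\theta^2$$

is positive semidefinite and bounded. It is positive on nonzero vectors tangent to the circles of radius $r>2$.

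*Step 3: the sides $k\ge1$.* Start at a point $x_1$ on the circle $r=r_1$, with a unit vector $w_0^+$ tangent to that circle. Given $x_k$, follow the geodesic with initial direction

$$w_k=\cos\vartheta_k\,w_{k-1}^+-\sin\vartheta_k\,\partial_r.$$

By Clairaut's relation, $\dot r^2=1-\Psi(k+1)^2/\psi^2$ along it. It therefore descends until it touches the circle $r=r_{k+1}$, at a point that we call $x_{k+1}$. Thus $\nu_k=\partial_r=\operatorname{grad}\Phi(r)$ at every $x_k$, $k\ge1$. Integrating $dr/|\dot r|$ and using (10), we obtain

$$s_k\sin\omega_k=B_k\lambda(k+1).\tag{11}$$

The geodesic equation $\ddot r=(\psi'/\psi)(1-\dot r^2)$ shows that $Y=\psi\dot r$ satisfies $\dot Y=\psi'$. Hence $\ddot Y=-KY$, because $K=-\psi''/\psi$. The Wronskian of $Y$ and the solution $J$ of (1) is constant, and $Y(s_k)=0$. This gives

$$J(s_k)\,\psi'(r_{k+1})=\Psi(k)\sin\omega_k.$$

The normal component of $\partial_r$ stays positive along the side, so (1) and (11) give

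$$\langle\nu_{k+1},\mathcal T_{s_kw_k}\nu_k\rangle=\cos\omega_k\frac{J(s_k)}{s_k}=\frac{\Psi(k+1)\sin\omega_k\,\lambda(k+1)}{s_k|\Psi'(k+1)|}=\rho_k.$$

This is (6). Keeping only the contribution of the bump to (10), we also get

$$\Phi(r_k)-\Phi(r_{k+1})=\int_k^{k+1}\lambda\ge\frac{1-\varepsilon}{W(\varepsilon)}\,s_k\sin\omega_k>c_1s_k\sin\omega_k,$$

which is (3).

*Step 4: the first side.* Follow the geodesic through $x_1$ with tangent $w_0^+$ backward for a length $s_0$, and call the endpoint $x_0$. As $s_0\to\infty$, this geodesic becomes a straight line in the flat region. Hence $\partial_r(x_0)\to-w_0$ and $r(x_0)/s_0\to1$. Put

$$\xi=-G_0w_0-\partial_r(x_0)=-(G_0-1)w_0+o(1).$$

For $x\in D$, we have $x-x_0=s_0w_0+O(1)$ in Euclidean coordinates. Since $G_0>1$, the half-plane $\Pi=\{\langle\xi,x-x_0\rangle\ge-1\}$ is disjoint from $D$ when $s_0$ is large.

Choose a smooth convex function $\Theta\ge0$ that vanishes on $(-\infty,-1/2]$, with $\Theta'(0)=1$ and $\Theta''$ bounded. Set $f=\Phi(r)+\Theta(\langle\xi,x-x_0\rangle)$ on $\Pi$, and $f=\Phi(r)$ elsewhere.

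Then $f$ satisfies Assumption 3.1, has compact level sets, and is minimized only at the pole. It agrees with $\Phi(r)$ near all sides $k\ge1$, and $\operatorname{grad}f(x_0)=-G_0w_0$. For large $s_0$,

$$f(x_0)-f(x_1)\ge r(x_0)-r_1>c_1G_0s_0,$$

because $c_1G_0<1$. So (3) holds for $k=0$ as well. Lemma 4.1 now gives a failing run, with $\|g_k\|=1$ for all $k\ge1$. ∎

By (11), the step lengths in this example satisfy $s_k\asymp2^k/k^2$. Theorem 3.1 shows that they could not have been bounded.

## 5 Conclusion

For the HZ-type RCG method with the differentiated exponential map as transport, the uniform lower bound on the Hessian in [14, Theorem 3.3] cannot be weakened to pointwise positivity, even with exact line searches. Convexity suffices under the Wolfe conditions when both the iterates and the step lengths are bounded, and neither condition can be dropped. In particular, compact level sets suffice for convex functions on Hadamard manifolds, but not on general complete manifolds. In all three examples, transporting the previous gradient by parallel translation restores $\liminf\|g_k\|=0$ under the strong Wolfe conditions.

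We have not determined whether failure is possible for a convex function that both has compact level sets and satisfies Assumption 3.2.

## References

1. J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
2. C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. arXiv:2111.13263.
3. Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, and Y. Yuan. Convergence properties of nonlinear conjugate gradient methods. *SIAM J. Optim.* 10 (1999), 345–358.
4. R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686.
5. J. C. Gilbert and J. Nocedal. Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2 (1992), 21–42.
6. W. W. Hager and H. Zhang. A new conjugate gradient method with guaranteed descent and an efficient line search. *SIAM J. Optim.* 16 (2005), 170–192.
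7. W. Klingenberg and F. Takens. Generic properties of geodesic flows. *Math. Ann.* 197 (1972), 323–334.
8. Y. Narushima, S. Nakayama, M. Takemura, and H. Yabe. Memoryless quasi-Newton methods based on the spectral-scaling Broyden family for Riemannian optimization. *J. Optim. Theory Appl.* 197 (2023).
9. M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proc. 9, 1976.
10. M. J. D. Powell. Restart procedures for the conjugate gradient method. *Math. Program.* 12 (1977), 241–254.
11. M. J. D. Powell. Nonconvex minimization calculations and the conjugate gradient method. In *Lecture Notes in Math.* 1066, Springer, 1984.
12. H. Sakai and H. Iiduka. Sufficient descent Riemannian conjugate gradient methods. *J. Optim. Theory Appl.* 190 (2021). arXiv:2009.01451.
13. H. Sakai and H. Iiduka. Modified memoryless spectral-scaling Broyden family on Riemannian manifolds. arXiv:2307.08986.
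14. H. Sakai, H. Sato, and H. Iiduka. Global convergence of Hager–Zhang type Riemannian conjugate gradient method. arXiv:2207.01855.
15. T. Sakai. *Riemannian Geometry.* American Mathematical Society, 1996.
16. H. Sato. Riemannian conjugate gradient methods: General framework and specific algorithms with convergence analyses. *SIAM J. Optim.* 32 (2022). arXiv:2112.02572.
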